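# How far does a robust solution travel? Path length under Euclidean uncertainty, with application to long-only portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract** When the uncertainty set of a minmax robust multiobjective problem is inflated, the solution of a fixed weighted scalarization describes a curve. We study the length of this curve for uncertainty sets given by Euclidean balls. For the long-only mean-variance problem with $n$ assets, a positive definite covariance matrix and a positive weight on risk, we prove that the worst-case length is $2^{\Theta(n)}$, although the curve lies in the unit simplex. The length is also at most $\sqrt{1+\log(1+\theta)}$, where $\theta$ is the ratio of the size of the uncertainty to the smallest curvature of the nominal problem. Exponentially long curves therefore need $\theta$ to be doubly exponential in $n$. The bound in $\theta$ is attained up to a constant factor with $O(\log\theta)$ assets, and its exponent $1/2$ cannot be lowered even with $O(\log\log\theta)$ assets.

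**Keywords** Multiobjective optimization · Robust optimization · Portfolio optimization · Regularization path · Extended formulation

## 1 Introduction

A decision maker who uses robust optimization (Ben-Tal & Nemirovski, 1998) has to choose the size of the uncertainty set. This size is rarely known, so it is natural to solve the problem for a whole range of sizes and to watch how the solution changes [see e.g. Chassein and Goerigk (2018)].

The componentwise minmax approach to multiobjective problems was developed by Kuroiwa and Lee (2012), and by Fliege and Werner (2014) with a view to portfolio selection. Crespi et al. (2018) and Rocca (2022) join the nominal parameter to the full uncertainty set by a family of sets indexed by $\lambda\in[0,1]$. The former bound the displacement of the efficient frontier. The latter bounds the distance from a robust solution $x(\lambda)$ to the nominal weakly efficient set, and specializes the estimate to long-only mean-variance portfolios. The sensitivity of long-only portfolios to their data is still under study [see e.g. Ovalle et al. (2026)].

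These estimates say where $x(\lambda)$ ends up. We ask how far it travels on the way. For a portfolio, this is a measure of the total trading done by an investor who follows the robust solution while confidence in the estimates is gradually lost. We answer the question for the model of Rocca (2022, Sect. 5), with a positive weight on risk and a positive definite covariance matrix. For $n\ge 20$ assets the largest possible length $\mathcal L(n)$ satisfies

$$\tfrac1{21}\,3^{n/24}\le \mathcal L(n)\le \sqrt{n\,2^{n-1}} .$$

We also determine the worst-case order in terms of the relative size $\theta$ of the uncertainty. It is $\sqrt{\log\theta}$, provided that the number of assets is not restricted.

For Euclidean balls, $x(\lambda)$ is a reparametrized Tikhonov (ridge) path, and three lines of earlier work are close to ours.

- Gärtner et al. (2012) and Mairal and Yu (2012) show that solution paths of parametric quadratic programs can have exponentially many pieces. This gives no lower bound on length, since the pieces may be short.
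- Torralba (1996) and Bolte and Pauwels (2022, Sect. 5.4) construct convex functions in the plane whose Tikhonov path has infinite length. We borrow their idea of steering the path by nested polygons. Their constructions use a new polygon for each oscillation, so they give no exponential bound in the size of a quadratic program.
- Gupta et al. (2021) show that gradient flows of unconstrained convex quadratics have worst-case relative length of order $\min\{\sqrt n,\sqrt{\log\kappa}\}$, where $\kappa$ is the condition number. Our upper bounds are analogues of theirs and rest on standard monotonicity arguments.

Our main contribution is the exponential lower bound, which to our knowledge is new for Tikhonov paths of convex quadratic programs. It requires exponentially many oscillations, each on its own scale of the parameter, to be encoded by linearly many constraints. We use nested minima with widely separated coefficients. This device is inspired by the central paths of exponential total curvature of Allamigeon et al. (2018) and by the logarithmic-size descriptions of polygons of Ben-Tal and Nemirovski (2001). The additional difficulty is that length needs oscillations of controlled absolute size. We obtain them from a staircase function with exponentially many steps of comparable height (Lemma 4.1).

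Section 2 states the problem and Sect. 3 contains the upper bounds. In Sect. 4 we construct long paths over polyhedra with few constraints. In Sect. 5 we transfer them to the simplex and prove the results on portfolios. Section 6 lists open questions.

## 2 Robust solution paths: problem formulation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones and $\log$ for the natural logarithm. Let $X\subseteq\mathbb R^n$ be a nonempty compact convex subset of the closed unit ball, with $0\notin X$.

For $i=1,\dots,m$, the objective $f_i(x,u_i)$ depends on a parameter $u_i$ in a compact convex set $\mathcal U_i$, with nominal value $u_i^0\in\mathcal U_i$. Following Rocca (2022), we put

$$\mathcal W_i^\lambda=(1-\lambda)u_i^0+\lambda\,\mathcal U_i,\qquad f_i^\lambda(x)=\max_{u_i\in\mathcal W_i^\lambda}f_i(x,u_i),\qquad \lambda\in[0,1],$$

and consider the robust multiobjective problem

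$$\min_{x\in X}\ \big(f_1^\lambda(x),\dots,f_m^\lambda(x)\big).\tag{RMP$^\lambda$}$$

Its set of Pareto efficient solutions is $\mathrm{Eff}(\mathrm{RMP}^\lambda)$. A unique minimizer of a nonzero nonnegative combination of the objectives is efficient. If the objectives are convex, every efficient solution minimizes such a combination (Sawaragi et al., 1985).

Fix weights $\beta_i\ge0$. Throughout Sects. 2 and 3 we make two assumptions.

**(H1)** We have $f_i^\lambda(x)=f_i(x,u_i^0)+\lambda(a_i\|x\|+b_i\|x\|^2)$ with $a_i,b_i\geq0$. The numbers $a=\sum_i\beta_ia_i$ and $b=\sum_i\beta_ib_i$ are not both zero.

**(H2)** The function $g=\sum_i\beta_if_i(\cdot,u_i^0)$ is continuous on $X$, and $g-\sigma\|\cdot\|^2$ is convex on $X$ for some $\sigma>0$.

The form in (H1) arises when the linear coefficients of an objective range over a Euclidean ball, or its quadratic coefficients over a Frobenius ball.

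**Definition 2.1** The *robust solution path* is the curve

$$x(\lambda)=\operatorname*{argmin}_{x\in X}\ \big\{g(x)+\lambda(a\|x\|+b\|x\|^2)\big\}\in \mathrm{Eff}(\mathrm{RMP}^\lambda),\qquad\lambda\in[0,1].\tag{1}$$

Its *length* $L$ is the supremum of $\sum_j\|x(\lambda_{j+1})-x(\lambda_j)\|$ over all finite increasing sequences in $[0,1]$. The *relative size of the uncertainty* is $\theta=(a+b)/\sigma$.

## 3 Robust solution paths: scalarization and upper bounds

For $t\ge0$, let $y(t)$ be the minimizer of $g(x)+t\|x\|^2$ on $X$. The link between norm penalties and shrinkage is well known [see e.g. DeMiguel et al. (2009)]. We need it in the following form.

**Lemma 3.1** (i) *For $0\le t<t'$,*

$$(2\sigma+t+t')\,\|y(t)-y(t')\|^2\le (t'-t)\big(\|y(t)\|^2-\|y(t')\|^2\big).\tag{2}$$

*In particular, $y$ is Lipschitz and $\|y(t)\|$ is nonincreasing.*

(ii) *There are $T\ge(a+b)/2$ and an increasing homeomorphism $\tau:[0,1]\to[0,T]$ such that $x(\lambda)=y(\tau(\lambda))$. Moreover, $t\|y(t)\|\le a+b$ on $[0,T]$.*

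*Proof* (i) Strong convexity gives

$$g(y(t'))+t\|y(t')\|^2\ge g(y(t))+t\|y(t)\|^2+(\sigma+t)\|y(t')-y(t)\|^2 .$$

Adding the same inequality with $t$ and $t'$ exchanged yields (2). Since $\|y(t)\|^2-\|y(t')\|^2\le2\|y(t)-y(t')\|$, the function $y$ is Lipschitz with constant $1/\sigma$.

(ii) The map $x(\cdot)$ is continuous, by compactness and uniqueness. Comparing the objectives in (1) for two values of $\lambda$ shows that $a\|x(\lambda)\|+b\|x(\lambda)\|^2$ is nonincreasing, and hence so is $\|x(\lambda)\|$. Therefore

$$\tau(\lambda)=\lambda\Big(b+\frac{a}{2\|x(\lambda)\|}\Big)$$

is continuous and strictly increasing, and $T=\tau(1)\ge(a+b)/2$.

The convex functions $\lambda(a\|x\|+b\|x\|^2)$ and $\tau(\lambda)\|x\|^2$ have the same gradient at $x(\lambda)\ne0$. So $x(\lambda)$ satisfies the optimality condition that defines $y(\tau(\lambda))$. Finally, $\tau(\lambda)\|x(\lambda)\|=\lambda(b\|x(\lambda)\|+a/2)\le a+b$. □

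It follows that $L=\int_0^T\|y'(t)\|\,dt$.

**Theorem 3.1** *Assume (H1) and (H2).*

(i) *For $0\le\lambda_1<\dots<\lambda_N\le1$ we have $\sum_j\|x(\lambda_{j+1})-x(\lambda_j)\|^2\le1$.*

(ii) *We have $L\le\sqrt{1+\log(1+\theta)}$.*

*Proof* By (2), $\|y(t)-y(t')\|^2\le\|y(t)\|^2-\|y(t')\|^2$ for $t<t'$. Summing gives (i).

Put $\rho(t)=\|y(t)\|$. Letting $t'\downarrow t$ in (2) gives $(\sigma+t)\|y'\|^2\le-\rho\rho'$ almost everywhere. Lemma 3.1(ii) gives $\rho(t)\le\min\{1,(a+b)/t\}$ on $(0,T]$. By the Cauchy–Schwarz inequality,

$$L^2\le\int_0^T(-\rho')\,dt\int_0^T\frac{\rho(t)}{\sigma+t}\,dt\le\int_0^{a+b}\frac{dt}{\sigma+t}+\int_{a+b}^\infty\frac{a+b}{t^2}\,dt=\log(1+\theta)+1 .\qquad\square$$

For quadratic programs there is also a bound that does not involve $\theta$.

**Theorem 3.2** *Assume in addition that $X$ is a polytope and $g$ is a quadratic polynomial. Let $\mathcal F$ be the family of faces of $X$ whose relative interior meets the robust solution path. Then*

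$$L^2\le\sum_{F\in\mathcal F}\dim F .\tag{3}$$

*Proof* For $F\in\mathcal F$, let $T_F$ be the set of $t\in[0,T]$ for which $y(t)$ lies in the relative interior of $F$. These Borel sets partition $[0,T]$. For $t\in T_F$, the point $y(t)$ minimizes $g+t\|\cdot\|^2$ on the affine hull of $F$.

Let $c_F$ be the point of this hull nearest to the origin. Choose an orthonormal basis $(e_i)_{i\le\dim F}$ of its direction space such that

$$g\Big(c_F+\sum_i\eta_ie_i\Big)=g(c_F)+\sum_i(\sigma_i\eta_i^2-2\alpha_i\eta_i),\qquad\sigma_i>0,\quad\alpha_i\ge0 .$$

On $T_F$ we then have $y(t)=c_F+\sum_i\eta_i(t)e_i$, where $\eta_i(t)=\alpha_i/(\sigma_i+t)$. The derivatives of the two sides agree almost everywhere on $T_F$.

Each $\eta_i$ is either zero, or positive and strictly decreasing. So $m_{F,i}=\int_{T_F}|\eta_i'|\,dt$ is the Lebesgue measure of the set $\eta_i(T_F)\subseteq[0,\infty)$, and

$$\int_{T_F}-(\eta_i^2)'\,dt=\int_{\eta_i(T_F)}2\eta\,d\eta\ \ge\ m_{F,i}^2 .$$

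Since $\|y\|^2=\|c_F\|^2+\sum_i\eta_i^2$ on $T_F$, summing over $F$ and $i$ gives

$$\sum_{F,i}m_{F,i}^2\le\|y(0)\|^2-\|y(T)\|^2\le1 .$$

On the other hand $L\le\sum_{F,i}m_{F,i}$. The Cauchy–Schwarz inequality now gives (3). □

## 4 Robust solution paths: long zigzags with few constraints

By Theorem 3.1(i), $N$ successive moves cover a distance of at most $\sqrt N$. We now obtain this order with only $O(\log N)$ linear constraints.

### 4.1 A staircase with a short description

For $j\ge1$ put

$$v_j^\pm=3j-1\pm(-1)^j .$$

Then $1\le v_j^\pm\le3j$, and $v_{j+j'}^\pm=v_j^\pm+3j'$ whenever $j'$ is even.

**Lemma 4.1** *Let $p\ge2$ and $k\ge1$ be integers, $N=2p^k$ and $R=100N^2$. There are functions $\Phi^+,\Phi^-:\mathbb R^2\to\mathbb R$, nondecreasing in each variable, and numbers $R=t_1<\dots<t_N\le R^{6(4p)^k}$ with the following properties.*

(i) *For $j=1,\dots,N$ and $s\in I_j=[t_j/R,\,Rt_j]$,*

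$$v_j^\pm\le\Phi^\pm(1,s)\le(1+1/R)^{k+1}v_j^\pm .$$

(ii) *The set $\{(h,s,z^+,z^-): z^+\le\Phi^+(h,s),\ z^-\le\Phi^-(h,s)\}$ is the projection of a cone defined by $4pk+4$ linear inequalities in these four variables and $4k$ auxiliary ones.*

*Proof* Keep $R$ fixed, and put $N_l=2p^l$ and $S_l=R^{6(4p)^l}$. By induction on $l=0,\dots,k$ we construct nondecreasing, positively homogeneous functions $\Phi_l^\pm$ and numbers $t_1<\dots<t_{N_l}$ such that $I_j\subseteq[1,S_l]$ for $j\le N_l$, and such that (i) and (ii) hold with $l$ and $N_l$ in place of $k$ and $N$.

For $l=0$, take $t_1=R$, $t_2=R^5$ and

$$\Phi_0^\pm(h,s)=\min\{v_1^\pm h+R^{-3}s,\ v_2^\pm h\}.$$

Note that $1\le v_1^\pm\le v_2^\pm\le6$. On $I_1=[1,R^2]$ the value $\Phi^\pm_0(1,s)$ lies in $[v_1^\pm,v_1^\pm+1/R]$. On $I_2=[R^4,R^6]$ it equals $v_2^\pm$. Four inequalities describe the set in (ii).

Now let $l<k$ and write $S=S_l$. Define

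$$A(h,s)=\min_{0\le i<p}\big(S^{2i}h+S^{-2i-2}s\big),\qquad B(h,s)=\min_{0\le i<p}\big(S^{2i-1}h+S^{-2i}s\big),\tag{4}$$

$$\Phi_{l+1}^\pm(h,s)=\min_{0\le i<p}\Big(3iN_l\,h+S^{-2i}\,\Phi_l^\pm\big(A(h,s),B(h,s)\big)\Big).\tag{5}$$

These functions are nondecreasing and positively homogeneous. Put

$$t_{qN_l+j}=S^{4q}t_j\qquad(0\le q<p,\ 1\le j\le N_l).$$

The extended sequence is increasing, and its intervals lie in $[1,S^{4p}]=[1,S_{l+1}]$.

To prove (i), let $s=S^{4q}s_0$ with $s_0\in I_j\subseteq[1,S]$. We claim that

$$S^{2q}\le A(1,s)\le(1+1/R)S^{2q},\qquad S^{2q}s_0\le B(1,s)\le(1+1/R)S^{2q}s_0 .\tag{6}$$

Indeed, the terms with $i=q$ in (4) equal $S^{2q}(1+s_0/S^2)$ and $S^{2q}(s_0+1/S)$, and they lie within the stated bounds. For $i>q$ the first summand of each term is already at least the corresponding lower bound. For $i<q$ the same is true of the second summand. This proves (6).

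By (6), monotonicity, homogeneity and the induction hypothesis, the number $Z^\pm=\Phi_l^\pm(A(1,s),B(1,s))$ satisfies

$$S^{2q}v_j^\pm\le Z^\pm\le(1+1/R)^{l+2}S^{2q}v_j^\pm .$$

Put $v=v^\pm_{qN_l+j}=3qN_l+v_j^\pm$, and consider the terms of (5) at $(1,s)$.

- The term with $i=q$ lies between $v$ and $(1+1/R)^{l+2}v$.
- A term with $i>q$ is at least $3(q+1)N_l\ge v$.
- A term with $i<q$ is at least $S^2\ge3N\ge v$.

This proves (i) at level $l+1$.

For (ii), monotonicity shows that the two inequalities $z^\pm\le\Phi_{l+1}^\pm(h,s)$ hold if and only if there are $h',s',Z^+,Z^-$ such that

$$h'\le A(h,s),\qquad s'\le B(h,s),\qquad z^\pm\le3iN_lh+S^{-2i}Z^\pm\ \ (0\le i<p),\qquad Z^\pm\le\Phi_l^\pm(h',s').$$

This adds $4p$ linear inequalities and four variables to the description at level $l$. Finally, take $\Phi^\pm=\Phi_k^\pm$. □

### 4.2 Zigzags

Let $\ell_1,\dots,\ell_M$ be affine functions of $(\xi,s,w)\in\mathbb R^2\times\mathbb R\times\mathbb R^d$. Suppose that the polyhedron $P=\{\ell_1\ge0,\dots,\ell_M\ge0\}$ is nonempty and that $s\ge0$ on $P$. For $t>0$ consider

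$$\min_{(\xi,s,w)\in P}\ s+t\|\xi\|^2 .\tag{7}$$

The projection of $P$ on the variables $(\xi,s)$ is closed, so (7) has solutions. By strict convexity in $\xi$, they all have the same component $\xi(t)$.

**Definition 4.1** The polyhedron $P$ is an *$(N,M,K)$-zigzag* if there are $0<t_1<\dots<t_N\le Kt_1$ such that

$$\|\xi(t_j)\|\le2\quad(j\le N),\qquad\|\xi(t_{j+1})-\xi(t_j)\|\ge(3N)^{-1/2}\quad(j<N).$$

**Proposition 4.1** (i) *For integers $p\ge2$, $k\ge1$ and $N=2p^k$, there is an $\big(N,\,4pk+5,\,(100N^2)^{6(4p)^k}\big)$-zigzag with $d=4k$.*

(ii) *For every integer $N\ge4$ there is an $(N,\,N+1,\,9^{N-1})$-zigzag.*

*Proof* Put $\delta=(3N)^{-1/2}$ and

$$\zeta_j=\big(2-3j\delta^2,\ (-1)^j\delta\big),\qquad j=1,\dots,N .$$

The first coordinate $\zeta_{j,1}$ lies in $[1,2)$. Moreover,

$$\|\zeta_j\|^2\le(2-3\delta^2)^2+\delta^2\le4-2\delta^2,\qquad\|\zeta_{j+1}-\zeta_j\|\ge2\delta .$$

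It is therefore enough to obtain $\|\xi(t_j)\|\le2$ and $\|\xi(t_j)-\zeta_j\|\le\delta/2$.

(i) Take $\Phi^\pm$, $R$ and $t_j$ from Lemma 4.1. The affine functions

$$z^\pm(\xi)=\delta^{-2}(2-\xi_1\pm\delta\xi_2)-1$$

satisfy $z^\pm(\zeta_j)=v_j^\pm$. By Lemma 4.1(ii), the conditions

$$s\ge0,\qquad z^+(\xi)\le\Phi^+(1,s),\qquad z^-(\xi)\le\Phi^-(1,s)\tag{8}$$

describe the projection of a polyhedron $P$ with $4pk+5$ inequalities and $d=4k$.

Let $(\xi,s)$ be optimal for $t=t_j$. The pair $(\zeta_j,t_j/R)$ satisfies (8), so

$$s/t_j+\|\xi\|^2\le1/R+\|\zeta_j\|^2\le4 .\tag{9}$$

Hence $\|\xi\|\le2$ and $s\le Rt_j$. We have $k+1\le N/2$ and $(1+1/R)^{k+1}\le1+2(k+1)/R$. Monotonicity and Lemma 4.1(i) thus give

$$z^\pm(\xi)\le\Phi^\pm(1,Rt_j)\le v_j^\pm+\frac{6N(k+1)}R\le z^\pm(\zeta_j)+0.03 .$$

Equivalently, $\langle(1,\mp\delta),\,\xi-\zeta_j\rangle\ge-0.03\,\delta^2$.

The vector $\zeta_j$ is a combination of $(1,\delta)$ and $(1,-\delta)$ with coefficients $(\zeta_{j,1}\pm(-1)^j)/2$. These are nonnegative and their sum is at most $2$. Therefore $\langle\zeta_j,\xi-\zeta_j\rangle\ge-0.06\,\delta^2$. Using (9) and $1/R\le0.03\,\delta^2$, we get

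$$\|\xi-\zeta_j\|^2=\|\xi\|^2-\|\zeta_j\|^2-2\langle\zeta_j,\xi-\zeta_j\rangle\le1/R+0.12\,\delta^2<\delta^2/4 .$$

(ii) Take $d=0$ and $t_j=9^j$. Define $P$ by $s\ge0$ and

$$s\ge2t_i\big(\delta^2+\langle\zeta_i,\zeta_i-\xi\rangle\big),\qquad i=1,\dots,N .\tag{10}$$

We have

$$\langle\zeta_i,\zeta_i-\zeta_j\rangle=\delta^2\big(3(j-i)\zeta_{i,1}+1-(-1)^{i+j}\big).$$

This is at most $-\delta^2$ for $i>j$, and at most $8(j-i)\delta^2$ for $i\le j$. Since $1+8(j-i)\le9^{j-i}$ for $i\le j$, the point $(\zeta_j,2\delta^2t_j)$ belongs to $P$. The $j$-th inequality in (10) shows that, on $P$,

$$s+t_j\|\xi\|^2\ge2\delta^2t_j+t_j\|\zeta_j\|^2+t_j\|\xi-\zeta_j\|^2 .$$

Hence $\xi(t_j)=\zeta_j$. □

The construction already has a consequence for linear objectives. The path of a quadratically regularized linear program is the metric projection of a ray onto a polytope [see e.g. González-Sanz et al. (2024)].

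**Corollary 4.1** *For every $k\ge1$ there are a polytope of diameter at most $6$, defined by $12k+11$ inequalities, and a ray from the origin whose metric projection onto the polytope has length at least $2^{k/2}/2$.*

*Proof* Take $P$ from Proposition 4.1(i) with $p=2$, so that $N=2^{k+1}$ and $M=8k+5$. Add the four inequalities $\pm\xi_1\le2$, $\pm\xi_2\le2$. Add $4k+2$ further inequalities that confine $(s,w)$ to a simplex large enough to retain a solution of (7) for each $t_j$.

Apply the map $(\xi,s,w)\mapsto(\xi,\varepsilon s,\varepsilon w)$. For small $\varepsilon>0$ the image has diameter at most $6$. Projecting the point $(0,-1/(2\varepsilon t_j),0)$ onto it amounts to minimizing

$$\|\xi\|^2+s/t_j+\varepsilon^2(s^2+\|w\|^2).$$

The $\xi$-component of the minimizer tends to $\xi(t_j)$ as $\varepsilon\to0$. For small $\varepsilon$, the projected ray therefore has length at least $(N-1)/(2\sqrt N)\ge2^{k/2}/2$. □

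## 5 Application to long-only mean-variance portfolios

We turn to the model of Markowitz (1952), in the robust form used by Fliege and Werner (2014) and Rocca (2022). Let

$$X=\{x\in\mathbb R^n:x\ge0,\ \langle\mathbf 1,x\rangle=1\},\qquad n\ge2,$$

and let $f_1(x,\mu)=-\langle\mu,x\rangle$ and $f_2(x,\Sigma)=x^T\Sigma x$. Given $\mu^0\in\mathbb R^n$, a positive definite matrix $\Sigma^0$ and $r,c>0$, let $\mathcal U_1$ and $\mathcal U_2$ be the two projections of

$$\mathcal U=\{(\mu,\Sigma):\ \Sigma\succeq0,\ \|\mu-\mu^0\|+c\|\Sigma-\Sigma^0\|_F\le r\},$$

where $\|\cdot\|_F$ is the Frobenius norm. The worst cases for a portfolio $x$ lie in the directions $-x$ and $xx^T$, so

$$f_1^\lambda(x)=-\langle\mu^0,x\rangle+\lambda r\|x\|,\qquad f_2^\lambda(x)=x^T\Sigma^0x+\lambda\frac rc\|x\|^2 .\tag{11}$$

Fix $\beta_1\ge0$ and $\beta_2>0$. Let $\sigma_0$ be the minimum of $e^T\Sigma^0e$ over unit vectors $e\perp\mathbf 1$. Then (H1) and (H2) hold with $a=\beta_1r$, $b=\beta_2r/c$ and $\sigma=\beta_2\sigma_0$, and

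$$\theta=\frac r{\sigma_0}\Big(\frac{\beta_1}{\beta_2}+\frac1c\Big).$$

The next lemma reproduces a zigzag inside the simplex. Three assets carry the planar motion. The others have very small weights and play the role of slack variables.

**Lemma 5.1** *Suppose that an $(N,M,K)$-zigzag exists and that $n\ge M+3$. For any $\mu^0\in\mathbb R^n$, $r,c>0$, $\beta_1\ge0$ and $\beta_2>0$, there are a positive definite $\Sigma^0$ with $\theta\le2K$ and levels $0=\lambda_1<\dots<\lambda_N\le1$ such that*

$$\|x(\lambda_{j+1})-x(\lambda_j)\|\ge\frac1{9\sqrt N},\qquad j<N .\tag{12}$$

*Proof* **Step 1: a quadratic function on the simplex.** Put

$$\pi x=5\Big(\frac{x_1-x_2}{\sqrt2},\ \frac{x_1+x_2-2x_3}{\sqrt6}\Big),\qquad\omega(x)=\sum_{i>3}x_i .$$

Then $\|\pi x\|\le5\|x\|$ on $\mathbb R^n$. For $x\in X$,

$$25\|x\|^2=\|\pi x\|^2+\tfrac{25}3(1-\omega(x))^2+25\sum_{i>3}x_i^2 .\tag{13}$$

For $\Gamma>0$ and $x\in\mathbb R^n$ define

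$$Q(x)=\inf_{(s,w)\in\mathbb R\times\mathbb R^d}\Big\{s+\Gamma\sum_{i=1}^M\big(\ell_i(\pi x,s,w)-\Gamma x_{3+i}\big)^2\Big\}+\Gamma\,\omega(x)^2 .\tag{14}$$

Fix $t=t_j$. Let $(\xi^*,s^*,w^*)$ solve (7), with optimal value $V$ and Karush–Kuhn–Tucker multipliers $\nu_i\ge0$. The Lagrangian is quadratic, and at this solution it is stationary and takes the value $V$. Hence, for all $(\xi,s,w)$,

$$s+t\|\xi\|^2=V+t\|\xi-\xi^*\|^2+\sum_i\nu_i\ell_i(\xi,s,w).$$

Substitute this into (14), and use $\nu_i\eta+\Gamma\eta^2\ge-\nu_i^2/(4\Gamma)$ with $\eta=\ell_i-\Gamma x_{3+i}$. For all $x\in\mathbb R^n$ we obtain

$$Q(x)+t\|\pi x\|^2\ge V+t\|\pi x-\xi^*\|^2+\Gamma\sum_i\nu_ix_{3+i}-\frac{\|\nu\|^2}{4\Gamma}+\Gamma\omega(x)^2 .\tag{15}$$

In particular $Q$ is finite everywhere. A finite partial infimum of a convex quadratic polynomial is again a convex quadratic polynomial, so $Q$ is one.

**Step 2: its minimizers follow the zigzag.** Let $y_j$ minimize $Q+25t_j\|\cdot\|^2$ on $X$. In this step, the constants in $O(\cdot)$ depend on the zigzag but not on $\Gamma$ or $x$.

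On $X$ we have $\sum_i\nu_ix_{3+i}\ge0$. Also,

$$\tfrac{25t}3(1-\omega)^2+\Gamma\omega^2\ge\tfrac{25t}3-\tfrac1\Gamma\big(\tfrac{25t}3\big)^2 .$$

So (13) and (15) give

$$Q(x)+25t\|x\|^2\ge V+\tfrac{25t}3+t\|\pi x-\xi^*\|^2-O(1/\Gamma),\qquad x\in X .\tag{16}$$

Define $\bar x$ by $\bar x_{3+i}=\ell_i(\xi^*,s^*,w^*)/\Gamma$ for $1\le i\le M$, by $\bar x_i=0$ for $i>M+3$, and by $\pi\bar x=\xi^*$ and $\langle\mathbf 1,\bar x\rangle=1$. Then $0\le\omega(\bar x)=O(1/\Gamma)$.

Since $\|\xi^*\|\le2$, each of the first three coordinates of $\bar x$ differs from $(1-\omega(\bar x))/3$ by at most $\frac25\sqrt{2/3}<\frac13$. Thus $\bar x\in X$ for large $\Gamma$. Choosing $(s^*,w^*)$ in (14) and using (13), we find

$$Q(\bar x)+25t\|\bar x\|^2\le V+\tfrac{25t}3+O(1/\Gamma).$$

Comparison with (16) at $x=y_j$ shows that $\pi y_j\to\xi(t_j)$ as $\Gamma\to\infty$. As $5\sqrt3<9$, we can fix $\Gamma$ so large that $\|y_{j+1}-y_j\|\ge1/(9\sqrt N)$ for all $j<N$.

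**Step 3: the covariance matrix.** Define $\varepsilon>0$ by $25\varepsilon t_N=(a+b)/2$, and write

$$\frac{\varepsilon\big(Q(x)+25t_1\|x\|^2\big)+\beta_1\langle\mu^0,x\rangle}{\beta_2}=x^THx+2\langle\gamma,x\rangle+\text{const}.$$

Here $H$ is symmetric and $H\succeq(25\varepsilon t_1/\beta_2)I$. Put

$$\Sigma^0=H+\gamma\mathbf 1^T+\mathbf 1\gamma^T+C\,\mathbf 1\mathbf 1^T .$$

For $C>0$ we have $e^T\Sigma^0e\ge e^THe-\langle\gamma,e\rangle^2/C$, so $\Sigma^0$ is positive definite when $C$ is large. On $\mathbf 1^\perp$ its quadratic form agrees with that of $H$. Hence $\sigma\ge25\varepsilon t_1$ and $\theta\le2t_N/t_1\le2K$.

On $X$, the nominal function $g(x)=\beta_2x^T\Sigma^0x-\beta_1\langle\mu^0,x\rangle$ differs from $\varepsilon(Q(x)+25t_1\|x\|^2)$ by a constant. Therefore $y_j=y(25\varepsilon(t_j-t_1))$. These parameters increase from $0$ and do not exceed $(a+b)/2\le T$. Lemma 3.1(ii) provides the levels $\lambda_j$. □

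**Theorem 5.1** *Fix $\mu^0\in\mathbb R^n$, $r,c>0$, $\beta_1\ge0$ and $\beta_2>0$.*

(i) *For every positive definite $\Sigma^0$,*

$$L\le\min\Big\{\sqrt{n\,2^{n-1}},\ \sqrt{1+\log(1+\theta)}\Big\}.$$

(ii) *Let $p\ge2$ and $k\ge1$ be integers, $N=2p^k$ and $n\ge4pk+8$. There is a positive definite $\Sigma^0$ with*

$$L\ge\sqrt N/12\qquad\text{and}\qquad\theta\le2\,(100N^2)^{6(4p)^k}.$$

(iii) *Let $N\ge4$ be an integer and $n\ge N+4$. There is a positive definite $\Sigma^0$ with $L\ge\sqrt N/12$ and $\theta\le9^N$.*

*Proof* The faces of $X$ correspond to the nonempty subsets $J$ of the assets, and $\sum_J(|J|-1)\le n2^{n-1}$. So (i) follows from Theorems 3.1 and 3.2. Parts (ii) and (iii) follow from Proposition 4.1 and Lemma 5.1, because $(N-1)/(9\sqrt N)\ge\sqrt N/12$ for $N\ge4$. □

Let $\mathcal L(n)$ be the supremum of $L$ over positive definite $\Sigma^0$. Let $\mathcal L(n,\bar\theta)$ be the supremum over those with $\theta\le\bar\theta$.

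**Corollary 5.1** *The following bounds hold for all $\mu^0,r,c,\beta_1,\beta_2$ as in Theorem 5.1.*

(i) *For $n\ge20$,*

$$\tfrac1{21}\,3^{n/24}\le\mathcal L(n)\le\sqrt{n\,2^{n-1}} .$$

(ii) *For $\bar\theta\ge9^4$ and $n\ge4+\log_9\bar\theta$,*

$$\tfrac1{20}\sqrt{\log\bar\theta}\le\mathcal L(n,\bar\theta)\le\sqrt{1+\log(1+\bar\theta)} .$$

(iii) *For each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ such that $\mathcal L(n,\bar\theta)\ge(\log\bar\theta)^{1/2-\epsilon}$ whenever $\bar\theta\ge C_\epsilon$ and $n\ge C_\epsilon\log\log\bar\theta$.*

*Proof* The upper bounds are those of Theorem 5.1(i).

(i) Apply Theorem 5.1(ii) with $p=3$ and $k=\lfloor(n-8)/12\rfloor\ge(n-19)/12$. Then use $\frac{\sqrt2}{12}\,3^{-19/24}>\frac1{21}$.

(ii) Apply Theorem 5.1(iii) with $N=\lfloor\log_9\bar\theta\rfloor\ge\frac45\log_9\bar\theta$.

(iii) Fix $p$ such that $\alpha=\log p/\log(5p)>1-2\epsilon$. For large $k$, the matrix in Theorem 5.1(ii) satisfies

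$$\log\theta\le\log2+6(4p)^k\log(400p^{2k})\le(5p)^k .$$

Take $k=\lfloor\log\log\bar\theta/\log(5p)\rfloor$ with $\bar\theta$ large. Then $\theta\le\bar\theta$ and $4pk+8=O(\log\log\bar\theta)$. Also $N\ge(\log\bar\theta)^\alpha/p$, so $\sqrt N/12\ge(\log\bar\theta)^{1/2-\epsilon}$ for large $\bar\theta$. □

**Remark 5.1** The exponential examples are extreme, and they must be. By Theorem 5.1(i), a path of length $L$ requires $1+\theta\ge\exp(L^2-1)$. Likewise, the order $\log\log\bar\theta$ in Corollary 5.1(iii) cannot be reduced, by the first bound in Theorem 5.1(i).

**Remark 5.2** Turnover is usually measured in the $\ell_1$ norm. The $\ell_1$ length lies between $L$ and $\sqrt n\,L$, so its worst case is also $2^{\Theta(n)}$.

So far the weights $\beta$ were fixed. One might hope to shorten the journey by adjusting them continuously as $\lambda$ grows. In general this is impossible.

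**Corollary 5.2** *Let $n\ge20$ and $r,c>0$, and let all components of $\mu^0$ be equal. There is a positive definite $\Sigma^0$ such that every continuous curve $z:[0,1]\to X$ with $z(\lambda)\in\mathrm{Eff}(\mathrm{RMP}^\lambda)$ for all $\lambda$ has length at least $3^{n/24}/21$.*

*Proof* Take $\beta=(0,1)$. Let $\Sigma^0$ and $\lambda_1<\dots<\lambda_N$ be given by Lemma 5.1, with $p$ and $k$ as in the proof of Corollary 5.1(i). Then $y(t)$ minimizes $x^T\Sigma^0x+t\|x\|^2$ on $X$, and $x(\lambda)=y(\lambda r/c)$.

Since $f_1^0$ is constant on $X$, we have $\mathrm{Eff}(\mathrm{RMP}^0)=\{y(0)\}$. For $\lambda>0$, linear scalarization, (11) and the proof of Lemma 3.1(ii) give

$$\mathrm{Eff}(\mathrm{RMP}^\lambda)\subseteq\{y(t):t\ge\lambda r/c\}\cup\{\mathbf 1/n\}.$$

Thus $z$ takes its values in $Y=\{y(t):t\ge0\}\cup\{\mathbf 1/n\}$, with $z(0)=x(0)$ and $\|z(1)\|\le\|x(1)\|$.

A point of $Y$ is determined by its norm. This follows from (2) and from the fact that $\mathbf 1/n$ is the unique point of least norm in $X$. By the intermediate value theorem, $z$ passes through $x(\lambda_1),\dots,x(\lambda_N)$ in this order. The claim now follows from (12). □

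Finally, exponential length cannot occur in factor models with a bounded number of factors.

**Corollary 5.3** *Let $\beta_2>0$ and $\Sigma^0=D+GG^T$, where $D$ is a positive definite diagonal matrix and $G\in\mathbb R^{n\times k}$. Then $L\le\sqrt{2\,n^{k+2}}$.*

*Proof* Let $G_i$ be the $i$-th row of $G$. The optimality conditions for $y=y(t)$ give a number $\nu$ such that, for all $i$,

$$2(\beta_2D_{ii}+t)\,y_i=\max\big\{0,\ \nu+\beta_1\mu_i^0-2\beta_2\langle G_i,G^Ty\rangle\big\}.$$

So the support of $y$ consists of the indices $i$ at which some affine function is positive on the point $(G_i,\mu_i^0)\in\mathbb R^{k+1}$. For $n$ points of $\mathbb R^{k+1}$ there are at most $2\sum_{i=0}^{k+1}\binom{n-1}i\le2n^{k+1}$ such index sets (Cover, 1965). Every face of $X$ has dimension less than $n$, and Theorem 3.2 applies. □

## 6 Concluding remarks

We have found the type of growth of $\mathcal L(n)$ but not its exact rate. All limit points of $\mathcal L(n)^{1/n}$ lie between $3^{1/24}$ and $\sqrt2$. Theorem 3.2 shows that the rate $\sqrt2$ would require paths that visit $2^{n-o(n)}$ faces of the simplex.

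It is also open whether the loss of $\epsilon$ in Corollary 5.1(iii) is necessary, that is, whether the full order $\sqrt{\log\theta}$ can be reached with $O(\log\log\theta)$ assets.

Finally, our upper bounds use the Euclidean shape of the uncertainty sets, through inequality (2). It would be of interest to know which other shapes give a length bound that is independent of the dimension and logarithmic in $\theta$.
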